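# Infinite-Width Distillation Need Not Transfer: A Size–Width Lower Bound for Shallow ReLU Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel inducing points (KIP) distill a dataset for an infinitely wide network, but the result is used to train a finite one. Loo et al. (2024) observed that this transfer can fail badly, and that a loss derived from their reconstruction attack repairs it in their experiments. We show that no distillation algorithm can repair it in general. We consider bias-free ReLU networks with one hidden layer and Gaussian initialization. For every $\varepsilon\in(0,1/4]$ there is a $\gamma>0$ such that, for all large $N$, we construct a binary dataset of $N$ points with the following property. At infinite width, $N^{\varepsilon}$ distilled images with real-valued labels classify it perfectly. Under linearized training at any width up to $\exp(N^{\gamma})$, with high probability *every* distilled set of at most $N^{1-\varepsilon}$ images has accuracy at most $1/2+\varepsilon$ on it, although the full dataset is fit exactly at width $N^3$. A version for standard training holds for distilled sets of bounded description length, provided the hidden units move little. The main tool is a Gaussian noise-stability theorem for networks with nearly orthogonal hidden units, which needs no bound on the coefficients.

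## 1 Introduction

Dataset distillation replaces a large training set with a few synthetic examples. The neural tangent kernel (NTK) makes this tractable, because an infinitely wide network has closed-form predictions, and KIP optimizes the examples through that formula (Nguyen et al., 2021a;b). A distilled set is only useful, however, if it also works on a network that can be built.

Loo et al. (2024) found that it may not. On MNIST odd/even, their KIP images reach 91.53% accuracy at infinite width and 55.62% on a linearized network of width 4096. They also proved that their reconstruction loss equals a reweighted KIP loss plus a variance term. Minimizing this sum, a method they call RKIP, gives 89.99% in the same finite-width setting. They suggested that the variance term is responsible and left the question open.

This raises two questions: *"Can every good infinite-width distilled set be replaced by one of similar size that works at moderate width?"* and *"What does the variance term buy, and what does it cost?"* For bias-free ReLU networks with one hidden layer, we make the following **contributions**:

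**We separate infinite-width from finite-width distillation.** We construct datasets that need only $N^{\varepsilon}$ images at infinite width, but more than $N^{1-\varepsilon}$ images under linearized training at widths up to $\exp(N^\gamma)$. The lower bound allows arbitrary real images and labels, even chosen after seeing the initialization (Theorem 1). We also give a version for standard training with limited weight movement (Theorem 2).

**We prove that networks with nearly orthogonal hidden units have noise-stable signs on Gaussian inputs.** The stable scale depends only polylogarithmically on the width, and the coefficients are unrestricted (Theorem 3). This is why the lower bound gives chance-level accuracy and not only a large squared error.

**We identify the role of the variance term.** A small RKIP loss guarantees linearized transfer when the distilled kernel matrix is well conditioned. On our datasets, every small distilled set with a small KIP loss has a variance term of at least $\exp(N^\gamma/2)$ (Theorem 4).

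## 2 Background and Related Works

**Dataset Distillation.** Let $T$ be a training set of size $N$ and $S$ a distilled set of size $M$. With $K$ the NTK, write $\alpha=K_{SS}^{-1}y_S$ and $f_S=K_{\cdot S}\alpha$. We use the losses

$$\mathcal L_{\rm KIP}=\tfrac1N\|y_T-K_{TS}\alpha\|_2^2,\qquad \mathcal L_{\rm RKIP}=\|y_T-K_{TS}\alpha\|^2_{K_{TT}^{-1}}+\lambda_{\rm var},$$

where $\lambda_{\rm var}=\alpha^\top(K_{SS}-K_{ST}K_{TT}^{-1}K_{TS})\alpha$. The second is the infinite-width reconstruction loss, by Theorem 2 of Loo et al. (2024).

Maalouf et al. (2023) and Chen et al. (2024) bound the size of distilled sets for a given kernel or feature map. Kinoshita et al. (2026) analyze distillation with feature learning. We know of no earlier lower bound that separates an NTK from its own finite-width versions in distilled size.

**Dataset Reconstruction.** The recovery guarantee of Loo et al. (2024) now has finite-width counterparts for random features (Iurada et al., 2025; Tansley et al., 2026). We study the passage to finite width on the distillation side of their correspondence.

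**Limits of Random Features.** Known lower bounds concern squared error (Yehudai & Shamir, 2019; Kamath et al., 2020; Ghorbani et al., 2021) or restrict the coefficients (Daniely & Malach, 2020). Neither kind suffices here. Distilled labels are unbounded, and a predictor may fit a sample well while being enormous on a rare set. For general feature maps, Kamath et al. (2020) point out a circuit-complexity barrier to lower bounds on classification error. We avoid it by using the geometry of ReLU features.

**Noise Stability.** We borrow three ideas. Counting oscillations along a Gaussian circle is due to Kane (2011). Zooming in on a Gaussian appears in Kelley & Meka (2022). Treating large and small coefficients separately follows Servedio (2007). We also use the classical principle that compression implies generalization (Littlestone & Warmuth, 1986).

## 3 A Dataset That Distills at Infinite Width

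Throughout, $c$ and $C$ are positive absolute constants, and $\operatorname{sgn}0=1$. Consider

$$f_\theta(x)=m^{-1/2}\sum_{j=1}^m a_j\max(w_j\cdot x,0),\qquad x\in\mathbb R^{d+1},$$

with all parameters initialized independently from $N(0,1)$. The empirical NTK at the initialization $\theta_0$ is

$$\hat k(x,z)=\frac1m\sum_j \mathbf 1[w_j\cdot x>0]\,\mathbf 1[w_j\cdot z>0]\,\big((w_j\cdot x)(w_j\cdot z)+a_j^2\,x\cdot z\big).\tag{1}$$

For unit vectors its mean is $k(x,z)=\kappa(x\cdot z)$, where

$$\kappa(t)=\frac t2+\frac{\sqrt{1-t^2}+2t\arcsin t}{2\pi}=\frac t2+\sum_{r\ge0}\kappa_rt^{2r},\qquad \kappa_r\ge \frac{c}{(r+1)^2}.\tag{2}$$

The bound on $\kappa_r$ follows from the series of $\arcsin$ and the identity $\sqrt{1-t^2}+t\arcsin t=1+\int_0^t\arcsin$.

Training the linearized network on $M$ images gives a function in

$$\mathcal H_M(\theta_0)=\Big\{\alpha_0f_{\theta_0}+\sum_{l=1}^M\alpha_l\,\hat k(\cdot,z_l):\ \alpha_l\in\mathbb R,\ z_l\in\mathbb R^{d+1}\Big\}.$$

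This holds for gradient descent with any labels, loss, batching, momentum, ridge penalty or stopping time.

**The striped distribution.** For an integer $q$, define $\chi(\xi)=(-1)^r$ if $\xi\in[\frac{2r-1}{2q},\frac{2r}{2q}]$ for some $r\in\{1,\dots,q\}$, and $\chi(\xi)=0$ otherwise. Draw $x$ uniformly from the unit vectors with $x_{d+1}=0$, and set

$$y=\chi\Big(\sqrt d\,x_1\big/\sqrt{1-x_1^2}\Big).$$

Let $\mathcal P_{d,q}$ be the law of $(x,y)$ conditioned on $y\ne0$. The images thus lie on $q$ parallel stripes with alternating labels, and one pixel is always blank.

The argument of $\chi$ has the law of $\sqrt d\,g_1/\|g_\perp\|$, where $(g_1,g_\perp)\sim N(0,I_d)$. Its density is at least $c$ on $[0,1]$, so the event $y\neq0$ has probability at least $c$.

**Theorem 1.** *Fix $\varepsilon\in(0,1/4]$. There is an $A=O(\log(1/\varepsilon))$ such that the following holds for all sufficiently large $\Lambda$. Let*

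$$q=\lceil\Lambda^A\rceil,\qquad d\ge\Lambda^{10},\qquad d\Lambda^2\le N\le e^{\Lambda/3}.$$

*With probability at least $1-e^{-\Lambda}$, a set $T$ of $N$ independent samples from $\mathcal P_{d,q}$ has these properties.*

**(a)** *Some set $S^*$ of at most $\Lambda^{A+2}$ unit-norm images with real labels satisfies $|f_{S^*}(x)-y|\le\varepsilon$ on the whole support of $\mathcal P_{d,q}$.*

**(b)** *We have $K_{TT}\succeq (c/\log^2N)I$. For each $m\ge N^3$, with probability at least $1-C\log^4N/N$ over $\theta_0$, linearized training on $T$ with squared loss interpolates $T$.*

**(c)** *For each $m\le e^\Lambda$, with probability at least $1-e^{-\Lambda}$ over $\theta_0$, every function in $\mathcal H_M(\theta_0)$ with $M\le N/(d\Lambda^2)$ has accuracy at most $1/2+\varepsilon$, both on $T$ and on $\mathcal P_{d,q}$.*

Take $d=\lceil\Lambda^{10}\rceil$. The choice $\Lambda=N^\gamma$ with $\gamma=\varepsilon/(A+13)$ gives the statement in the abstract. The choice $\Lambda=\log^2N$ gives a dataset that needs $\operatorname{polylog}N$ images at infinite width and $N/\operatorname{polylog}N$ images at every width up to $N^{\log N}$. By (b), this lower bound is optimal up to the polylogarithmic factor once $m\ge N^3$.

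We prove (a) and (b) now, and (c) in Section 4.

*Proof of (a).* In the variable $\sqrt d\,x_1$, the stripes lie in $[0,1]$ and are separated by gaps of length at least $c/q$. The label therefore extends to an even $Cq$-Lipschitz function on $[-1,1]$. By Jackson's theorem, a polynomial of degree $2n$ approximates it uniformly within $Cq/n$, and we may take this polynomial to be even. With $n=\lceil q\Lambda\rceil$ the error is at most $\varepsilon/2$.

For small $h>0$, take the images

$$z_l=lh\,e_1+\sqrt{1-l^2h^2}\,e_{d+1},\qquad l=0,\dots,2n.$$

On the data, $k(x,z_l)=\kappa(lhx_1)$. For $r\le n$, as $h\to0$,

$$h^{-2r}\sum_{l=0}^{2r}(-1)^l\binom{2r}{l}\kappa(lhx_1)\longrightarrow(2r)!\,\kappa_r\,x_1^{2r}$$

uniformly in $|x_1|\le1$. Since $\kappa_r>0$, for small $h$ some combination $\sum_l\alpha_lk(\cdot,z_l)$ is within $\varepsilon$ of the label.

By (2), $K_{SS}\succeq\kappa_r\big((z_l\cdot z_{l'})^{2r}\big)_{l,l'}$ for every $r$, and the last matrix tends to $I$ as $r\to\infty$. Hence $K_{SS}$ is invertible, and the labels $y_S=K_{SS}\alpha$ produce the desired combination. ∎

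*Proof of (b).* Except with probability $CN^2e^{-d/8}$, distinct training images have inner product at most $1/2$ in absolute value. Take $r=\lceil\log_2N\rceil$ in (2). Diagonal dominance gives $K_{TT}\succeq(\kappa_r/2)I$.

Next, $\mathbb E\|\hat K_{TT}-K_{TT}\|_F^2\le CN^2/m$. By Markov's inequality, $\hat K_{TT}$ is invertible with the stated probability, and linearized gradient flow then interpolates. ∎

## 4 Dataset Distillation for Finite Networks

The lower bound has two steps. First, no linearized network of width at most $e^\Lambda$ can classify the striped population. Second, a small distilled set has too few parameters to memorize the sample instead.

Let $\mathcal F_\Lambda$ be the class of functions on $\mathbb R^d$, $d\ge2$, of the form

$$F(x)=\ell_0(x)+\sum_{j=1}^m\mathbf 1[w_j\cdot x>b_j]\,\ell_j(x),\tag{3}$$

where $m\le e^\Lambda$, the $w_j$ are unit vectors, and $|w_i\cdot w_j|\le\Lambda^{-4}$ for $i\ne j$. The thresholds $b_j$ and the affine functions $\ell_j$ are arbitrary. The first step is the following lemma, proved in Section 5. We omit the blank pixel when evaluating $F$.

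**Lemma 1.** *Under the parameter choices of Theorem 1, every positively homogeneous $F\in\mathcal F_\Lambda$ has accuracy at most $1/2+\varepsilon/2$ on $\mathcal P_{d,q}$.*

*Proof of Theorem 1(c).* Only the first $d$ coordinates of each $w_j$ act on the data. Two independent random directions in $\mathbb R^d$ have inner product above $\Lambda^{-4}/2$ in absolute value with probability at most $2e^{-d\Lambda^{-8}/8}$. So, except with probability $e^{-c\Lambda^2}$,

$$\text{the truncated weights have norms}\ge\sqrt d/2\text{ and pairwise }|\cos|\le\Lambda^{-4}/2.\tag{4}$$

On this event, (1) shows that every member of $\mathcal H_M(\theta_0)$ restricts to a homogeneous member of $\mathcal F_\Lambda$. Lemma 1 bounds its population accuracy.

Now fix $\theta_0$ and write $D=d+1$. By Sauer's lemma, an image $z$ has one of at most $(m+1)^D$ activation patterns. For a fixed pattern, $z\mapsto\hat k(\cdot,z)$ is linear. Hence $\mathcal H_M(\theta_0)$ lies in a union of $(m+1)^{MD}$ vector spaces, each of dimension at most $MD+1$. The number of its sign patterns on $2N$ points is therefore at most

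$$\Pi=(m+1)^{MD}(2N+1)^{MD+1}\le e^{CMd\Lambda}\le e^{CN/\Lambda}.$$

By the inequality of Vapnik & Chervonenkis (1971), the probability that some member has training and population accuracies differing by more than $\varepsilon/2$ is at most $4\Pi e^{-N\varepsilon^2/32}\le e^{-\Lambda^2}$.

For each $m$, the joint failure probability over $(T,\theta_0)$ is thus at most $e^{-c\Lambda^2}$. Markov's inequality and a union bound over $m\le e^\Lambda$ give (c). ∎

**Standard dynamics.** Lemma 1 does not use linearization, so it also constrains ordinary training.

**Theorem 2.** *Use the parameters of Theorem 1, and let $m\le e^\Lambda$. Fix a training algorithm and a family of at most $e^{\varepsilon^2N/4}$ candidate distilled sets, both independent of $T$. With probability at least $1-e^{-\Lambda}$ over $T$, $\theta_0$ and the algorithm, every candidate whose training run ends with*

$$\max_j\|w_j-w_j^{\rm init}\|\le\sqrt d\,\Lambda^{-5}$$

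*yields a network with accuracy at most $1/2+\varepsilon$ on $T$.*

The family may consist of all sets that can be stored in $\lfloor\varepsilon^2N/4\rfloor$ bits, and the choice within it may depend on $T$. The output weights may move arbitrarily.

*Proof.* On the event (4), the allowed movement changes each truncated direction by at most $4\Lambda^{-5}$. The trained network therefore restricts to a member of $\mathcal F_\Lambda$, and Lemma 1 applies. For each candidate, the network is independent of $T$. By Hoeffding's inequality, its training accuracy exceeds its population accuracy by $\varepsilon/2$ with probability at most $e^{-\varepsilon^2N/2}$. A union bound finishes the proof. ∎

## 5 What Can a Finite Network Classify?

A function in $\mathcal F_\Lambda$ can have exponentially many jumps, and its coefficients can cancel at arbitrarily many scales. We show that its sign is nevertheless nearly constant on most neighborhoods of radius $1/\operatorname{poly}(\Lambda)$.

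For independent $z,z'\sim N(0,I_d)$ and $\eta\in(0,1)$, define the probability of the minority sign near $z$:

$$u_\eta(z)=\min_{s=\pm1}\ \mathbb P\Big(\operatorname{sgn}F\big(\sqrt{1-\eta^2}\,z+\eta z'\big)=s\ \Big|\ z\Big).$$

**Theorem 3.** *There are absolute constants $c,\Lambda_0>0$ such that, for all $\Lambda\ge\Lambda_0$, all $F\in\mathcal F_\Lambda$ and all integers $J\ge1$,*

$$\mathbb E\,u_\eta(z)\le\Lambda^{-1}+(1-c)^J\qquad\text{when }\eta=\Lambda^{-111J}.$$

The proof iterates a statement about a single scale, which we prove in Appendix A. For independent $x,x'\sim N(0,I_d)$, write $x_t=x\cos t+x'\sin t$.

**Lemma 2.** *There is an absolute $c_0>0$ with the following property. For $\Lambda\ge\Lambda_0$ and $F\in\mathcal F_\Lambda$, some set $B$ has $\mathbb P(x\in B)\ge c_0$ and*

$$\mathbb P\big(x\in B,\ \operatorname{sgn}F(x_t)\ne\operatorname{sgn}F(x)\big)\le\Lambda^{-2}\qquad\text{for }0\le t\le\Lambda^{-110}.$$

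*Proof of Theorem 3.* Let $\eta_1=\Lambda^{-111}$. Given $z$, draw two independent points of the form $\sqrt{1-\eta_1^2}\,z+\eta_1z'$. They have the joint law of $(x,x_t)$ with $\cos t=1-\eta_1^2$, so $t\le\Lambda^{-110}$. Lemma 2 gives

$$\mathbb E\big[\mathbb P(x\in B\mid z)\,u_{\eta_1}(z)\big]\le\Lambda^{-2}.$$

With probability at least $c_0/2$, we have $\mathbb P(x\in B\mid z)\ge c_0/2$. The probability that this holds together with $u_{\eta_1}(z)>1/\Lambda$ is at most $2/(c_0\Lambda)$. Hence

$$\mathbb P\big(u_{\eta_1}(z)\le1/\Lambda\big)\ge c_0/4.\tag{5}$$

For fixed $z$, the function $z'\mapsto F(\sqrt{1-\eta_1^2}\,z+\eta_1z')$ again belongs to $\mathcal F_\Lambda$. We may therefore zoom $J$ times, and (5) holds conditionally at each step. The composition is a single zoom at scale $\eta_1^J$.

The conditional probability $P_i$ of a positive sign after $i$ zooms is a martingale, so $\min(P_i,1-P_i)$ is a supermartingale. By (5), it falls to $1/\Lambda$ or below within $J$ steps, except with probability $(1-c_0/4)^J$. Once it does, its conditional expectation stays at most $1/\Lambda$. ∎

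*Proof of Lemma 1.* By homogeneity, we may replace the uniform image by a Gaussian $g=\sqrt{1-\eta^2}\,z+\eta z'$, where $\eta=\Lambda^{-111J}$. Its label before conditioning is $y=\chi(\xi)$, with $\xi=\sqrt d\,g_1/\|g_\perp\|$. Comparing $\operatorname{sgn}F(g)$ with its majority value given $z$ yields

$$\mathbb E[y\operatorname{sgn}F(g)]\le2\,\mathbb E u_\eta(z)+\mathbb E\big|\mathbb E[y\mid z]\big|.$$

Given $z$ and $g_\perp$, the variable $\xi$ is Gaussian with standard deviation $\varsigma=\eta\sqrt d/\|g_\perp\|$. The primitive of $\chi$ is bounded by $1/(2q)$, so integration by parts gives $|\mathbb E[y\mid z,g_\perp]|\le1/(2q\varsigma)$. The last term above is thus at most $1/(2q\eta)$.

Set $A=111J+1$, so that $q\eta\ge\Lambda$. Since $\mathbb P(y\ne0)\ge c$, Theorem 3 bounds the accuracy by $1/2+C/\Lambda+C(1-c)^J$. Choosing $J=O(\log(1/\varepsilon))$ completes the proof. ∎

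## 6 Separating Reconstruction and Distillation

We now return to the variance term. Part (a) below supports the hypothesis of Loo et al. (2024) that controlling this term leads to transfer. Part (b) shows the cost: RKIP can reject every small set that fits the data.

**Theorem 4.** *Let $T$ and $S$ consist of unit-norm images, with $K_{TT}$ and $K_{SS}$ invertible.*

**(a)** *If $K_{SS}\succeq\rho I$ and $m\ge CM^2/\rho^2$, then with probability at least $0.9$,*

$$\frac1N\big\|\hat K_{TS}\hat K_{SS}^{-1}y_S-K_{TS}K_{SS}^{-1}y_S\big\|_2^2\le\frac{CdM}{\rho m}\Big(\|y_T\|^2_{K_{TT}^{-1}}+\mathcal L_{\rm RKIP}\Big).$$

**(b)** *Suppose $T$ has the properties in Theorem 1. If $M\le N/(d\Lambda^2)$ and $\mathcal L_{\rm KIP}\le1/16$, then $\lambda_{\rm var}\ge e^{\Lambda/2}$. In contrast, setting all distilled labels to zero gives $\mathcal L_{\rm RKIP}\le CN\log^2N<e^{\Lambda/2}$.*

*Proof.* By the definition of $\lambda_{\rm var}$,

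$$V:=\alpha^\top K_{SS}\alpha=\|K_{TS}\alpha\|^2_{K_{TT}^{-1}}+\lambda_{\rm var}\le2\|y_T\|^2_{K_{TT}^{-1}}+2\mathcal L_{\rm RKIP}.\tag{6}$$

Put $\psi_1(w)=\sum_l\alpha_l\max(w\cdot z_l,0)$ and $\psi_2(w)=\sum_l\alpha_l\mathbf 1[w\cdot z_l>0]z_l$. Then $V=\mathbb E\psi_1^2+\mathbb E\|\psi_2\|^2$.

Let $\hat f=\sum_l\alpha_l\hat k(\cdot,z_l)$. At a unit vector $x$, this is an average of $m$ independent terms with mean $f_S(x)$, each bounded by $\|w\||\psi_1|+a^2\|\psi_2\|$. Homogeneity gives $\mathbb E\|w\|^2\psi_1^2=(d+3)\mathbb E\psi_1^2$, so

$$\mathbb E\big(\hat f(x)-f_S(x)\big)^2\le CdV/m.\tag{7}$$

For (a), the bound $\mathbb E\|\hat K_{SS}-K_{SS}\|_F^2\le CM^2/m$ gives $\hat K_{SS}\succeq(\rho/2)I$ with probability at least $0.99$. Let $e=(\hat K_{SS}-K_{SS})\alpha$. The retrained prediction at $x$ is $\hat f(x)-\hat K_{xS}\hat K_{SS}^{-1}e$. By Cauchy–Schwarz, the square of its second term is at most $2\hat k(x,x)\|e\|^2/\rho$. By (7), $\mathbb E\|e\|^2\le CdMV/m$. Apply Markov's inequality to $\|e\|^2$ and to the averages over $T$ of $\hat k(x,x)$ and $(\hat f-f_S)^2$, and then use (6).

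For (b), take $m=\lfloor e^\Lambda\rfloor$. By Theorem 1(c), with probability at least $1/2$ the function $\hat f$ misclassifies at least a quarter of $T$. Its root mean squared error is then at least $1/2$, while that of $f_S$ is at most $1/4$. So (7) forces $V\ge ce^\Lambda/d\ge ce^{2\Lambda/3}$.

By Theorem 1(b), both $\|K_{TS}\alpha\|^2_{K_{TT}^{-1}}$ and $\|y_T\|^2_{K_{TT}^{-1}}$ are at most $CN\log^2N$. The claims now follow from the equality in (6). ∎

## 7 Discussion, Limitations, and Conclusion

We showed that the failure of KIP at finite width can be a property of the dataset, beyond the reach of any change to the distillation algorithm. In our example, almost all of the compression available at infinite width is lost under linearized training, up to a stretched-exponential width. The same example limits the correspondence between reconstruction and distillation: the variance term can dominate every small solution of KIP.

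The separation is proved for one hidden layer without biases, whereas the experiments of Loo et al. (2024) use two hidden layers with biases. Theorem 3 allows biases, but we do not know how to extend it to greater depth. We also do not cover training in which hidden units rotate substantially, and such training could align them with the stripes.

Our data are synthetic, the distilled labels are unrestricted real numbers, and the exponents are large. The result therefore does not predict the accuracy gap at width 4096. Finally, Theorem 1(b) concerns fitting $T$, which is the objective of KIP. At widths up to $e^\Lambda$, the linearized network trained on all of $T$ does not generalize to fresh striped samples either.

## Appendix A: Proof of Lemma 2

We split $F$ into units with large coefficients, a smooth part, and a rough remainder. The smooth part may be huge, but it varies too slowly to cancel the other two. After normalization, this makes $|F|$ large with constant probability. At a much finer scale, the clipped value of $F$ hardly changes.

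Set

$$\omega=\Lambda^6,\qquad n=\lceil\Lambda^{13}\rceil,\qquad\tau=\Lambda^{-22},$$

so that the lemma concerns $t\le\tau^5$. Let $\varphi$ be the standard Gaussian density. Call a quantity *negligible* if it is $O(e^{-c\Lambda^2})$. It stays negligible after multiplication by $m^4$ or by a fixed power of $\Lambda$.

A small absolute constant $\delta\in(0,1)$ is fixed in A.4. The constants $c,C$ before that point do not depend on it, and $\Lambda$ is taken large after it is fixed.

The process $x_t$ is stationary and $2\pi$-periodic. Any real process $Q$ with these two properties satisfies

$$\mathbb E|Q(t)-Q(0)|\le\frac t{2\pi}\,\mathbb E[\text{total variation of }Q\text{ over one period}].\tag{8}$$

### A.1 Normalization

If $|b_j|>\Lambda$, replace the indicator of unit $j$ by its more likely value. This changes $F$ on a set of negligible measure. Also discard units with $\ell_j\equiv0$. We may thus assume $|b_j|\le\Lambda$ and write

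$$\ell_j(x)=\beta_{j1}(w_j\cdot x-b_j)+\beta_{j2}+\beta_{j3}\,v_j\cdot x,$$

where $v_j$ is a unit vector orthogonal to $w_j$. Define

$$f_j=\mathbf 1[w_j\cdot x>b_j]\,\ell_j,\qquad s_j=\tau|\beta_{j1}|+|\beta_{j2}|+|\beta_{j3}|>0,\qquad \pi_j=\tau\varphi(b_j).$$

Almost surely, the curve $x_t$ meets the $j$th hyperplane at most twice per period. It meets it at all with probability $e^{-b_j^2/2}\le C\pi_j/\tau$.

Suppose first that $\sum_j\pi_j\le\delta$. Between crossings, $F(x_t)$ is a trigonometric polynomial of degree at most one. Its sign therefore has expected total variation at most $C/\tau$. By (8), the lemma holds with $B=\mathbb R^d$.

Otherwise, by continuity we can multiply $F$ by a positive number so that

$$\nu_j:=\pi_j\min(1,s_j^2)\qquad\text{satisfies}\qquad\sum_j\nu_j=\delta.$$

Call $j$ *heavy* if $s_j>1$, and *light* otherwise. Let $F_H=\sum_{j\text{ heavy}}f_j$.

### A.2 The smooth and rough parts

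Following Ingham (1934), and writing $\operatorname{sinc}u=\sin u/u$, let

$$\psi(u)=\frac{\sin2u}{\pi u}\prod_{i\ge1}\operatorname{sinc}\frac u{2i^2}.$$

Its Fourier transform is $\mathbf 1_{[-2,2]}$ convolved with a probability measure on $[-1,1]$. It therefore equals $1$ on $[-1,1]$ and vanishes outside $[-3,3]$.

In the strip $|\operatorname{Im}u|\le1$, the $i$th factor is at most $e^{1/(2i^2)}\min(1,2i^2/|u|)$ in modulus. Using the factors with $i\le\sqrt{|u|}/2$ gives $|\psi(u)|\le Ce^{-c\sqrt{|u|}}$ in the strip. Cauchy's formula gives the same bound for $\psi'$ and $\psi''$ on the real line.

Put $\Phi(u)=\int_{-\infty}^{\omega u}\psi$ and $\Theta(u)=\mathbf 1[u>0]-\Phi(u)$. The Fourier transform of $\Theta$ is bounded and vanishes on $[-\omega,\omega]$. With $W(u)=e^{-c\sqrt{\omega|u|}}$,

$$|\Theta|\le CW,\qquad|\Phi^{(i)}|\le C\omega^iW\ \ (i=1,2,3),\qquad\|\Phi^{(i)}\|_\infty\le C(3\omega)^i\ \ (i\ge0).\tag{9}$$

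For light $j$, split $f_j=p_j+r_j$, where

$$p_j=\Phi(w_j\cdot x-b_j)\,\ell_j,\qquad r_j=\Theta(w_j\cdot x-b_j)\,\ell_j.$$

Summing over light units gives $F=\ell_0+F_H+p+r$.

**The smooth part is nearly a polynomial.** Replace each $\Phi(g-b_j)$ by its Taylor polynomial of degree $n-1$ at $g=0$. By (9), the error is at most $C(3\omega|g|)^n/n!$. Its Gaussian $L^4$ norm is at most $C(6e\omega/\sqrt n)^n\le Ce^{-n}$. Since $\|\ell_j\|_4\le C\Lambda/\tau$ for light $j$, we obtain a polynomial $\bar p$ of degree at most $n$ with $\|p-\bar p\|_2$ negligible.

**Rough terms with an unrepeated index are negligible.** Let $G_j=(w_j\cdot x,w_j\cdot x')$.

> **(S)** Consider a product of at most four factors, each either a value $r_j(x_t)$ or the indicator of an event determined by some $G_j$. Different factors may use different $t$. If the index of some factor $r_i(x_t)$ occurs in no other factor, then the expectation of the product is negligible.

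To prove this, let $e$ be the unit vector along the component of $w_i$ orthogonal to the other $w_j$ involved. Near-orthogonality gives $\rho=w_i\cdot e\ge1/2$. Condition on $x_{t+\pi/2}$ and on all of $x_t$ except $u=e\cdot x_t$. This fixes the other $G_j$.

The product becomes $\Theta(\rho u+\text{const})P(u)$. Here $P$ is a polynomial of degree at most four whose coefficients have expected size at most $C(\Lambda/\tau)^4$. The first factor has no frequencies in $[-\omega/2,\omega/2]$. The Fourier transform of $P\varphi$ at $\xi$ is at most $C(1+|\xi|)^4e^{-\xi^2/2}$ times the size of those coefficients. Parseval's identity proves (S).

### A.3 Moments of a local difference

Define

$$\mathcal Df(t)=f(x_t)-(1+2\cos\tau)\big(f(x_{t+\tau})-f(x_{t+2\tau})\big)-f(x_{t+3\tau}).$$

This difference annihilates $1$, $\cos t$ and $\sin t$, and hence every affine $f$. If $h(t)=f(x_t)$ is smooth, it differs from a combination of these three functions by $\int_0^t(1-\cos(t-u))(h'''+h')(u)\,du$. Therefore

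$$|\mathcal Df(0)|\le C\tau^2\int_0^{3\tau}|h'''+h'|.\tag{10}$$

**One unit, upper bounds.** Write $G_j=(g,g')$ and $g_t=w_j\cdot x_t$. Let $R_j=1+|v_j\cdot x|+|v_j\cdot x'|$, which is independent of $G_j$. For $t\le4\tau$, a crossing of the $j$th hyperplane during $[0,t]$ implies the event

$$E_j(t)=\{|g-b_j|\le2t(1+|g'|)\}.$$

Set $E_j=E_j(4\tau)$. From $\varphi(g)\le\varphi(b_j)e^{\Lambda|g-b_j|}$ we get

$$\mathbb E\big[(1+|g'|)^4\mathbf 1_{E_j(t)}\big]\le Ct\varphi(b_j),\qquad \mathbb E\big[(\Lambda+\|G_j\|)^iW(g_t-b_j)\big]\le C\Lambda^i\varphi(b_j)\quad(i\le16).\tag{11}$$

For the second bound, rotate to $t=0$ and split at $|g-b_j|=1/\Lambda$. Beyond that distance, $W\le e^{-c\Lambda^{5/2}}\le\varphi(b_j)$.

Now let $t\in\{0,\tau\}$. Off $E_j$ we have $\mathcal Df_j(t)=0$. On $E_j$, the bound $|g_u-b_j|\le C\tau(1+|g'|)$ holds for all $u\in[0,4\tau]$. Hence

$$|\mathcal Df_j(t)|\le Cs_jR_j(1+|g'|)\mathbf 1_{E_j}.$$

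The function $u\mapsto\ell_j(x_u)$ and its derivatives are bounded by $Cs_jR_j(\Lambda+\|G_j\|)/\tau$. When (10) is applied to $p_j$, the terms with no derivative on $\Phi$ cancel. By (9),

$$|\mathcal Dp_j(t)|\le Cs_jR_j\tilde e_j,\qquad \tilde e_j=\tau^2\omega^3(\Lambda+\|G_j\|)^4\,\frac1{4\tau}\int_0^{4\tau}W(g_u-b_j)\,du.$$

Since $\tau^2\omega^3\Lambda^4=\tau$, (11) gives $\mathbb E\tilde e_j^{\,i}\le C\tau^{i-1}\pi_j$ for $i=2,4$. For every $j$, set

$$\zeta_j=\min(1,s_j)\,R_j\,\big((1+|g'|)\mathbf 1_{E_j}+\tilde e_j\big).$$

Then $\mathbb E\zeta_j^2$ and $\mathbb E\zeta_j^4$ are at most $C\nu_j$. For light $j$ we have $|\mathcal Dr_j(t)|\le C\zeta_j$, and for heavy $j$ we have $\mathbf 1_{E_j}\le\zeta_j$.

**One unit, lower bound.** There is an event $A_j\subset E_j$ with $\mathbb P(A_j)\ge c\pi_j$ on which

$$\mathcal Df_j(\tau)=0,\qquad|\mathcal Df_j(0)|\ge c_1s_j,\tag{12}$$

for an absolute $c_1>0$.

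Indeed, require $g'\in[1,2]$ and $U=(b_j-g)/\tau\in[1/4,1/2]$. This has probability at least $c\pi_j$. The unit is then inactive at time $0$ and active at times $\tau,\dots,4\tau$. So $\mathcal Df_j(\tau)=0$ and

$$-\mathcal Df_j(0)=\ell_j(x)=-\tau\beta_{j1}U+\beta_{j2}+\beta_{j3}\,v_j\cdot x.$$

Conditionally, $U$ has a bounded density and $v_j\cdot x$ is an independent standard Gaussian. If $\tau|\beta_{j1}|$ or $|\beta_{j3}|$ is at least $s_j/10$, then $\ell_j(x)/s_j$ has a bounded density. Otherwise $|\ell_j(x)|\ge s_j/2$ whenever $|v_j\cdot x|\le2$. In both cases (12) holds with conditional probability at least $1/2$.

**Pairs of units.** We claim that

$$\sum_{i\ne j}\mathbb E\,\zeta_i^2\zeta_j^2\le C\delta^2.\tag{13}$$

The event that $\|G_i\|$ or $\|G_j\|$ exceeds $2\Lambda$ contributes negligibly, by Cauchy–Schwarz. Off this event, the joint density of $(G_i,G_j)$ is at most twice the product of its marginals, because $|w_i\cdot w_j|\le\Lambda^{-4}$.

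Given such $(G_i,G_j)$, the variables $v_i\cdot x$ and $v_i\cdot x'$ are Gaussian with variance at most one. Their means are at most $C\Lambda|v_i\cdot w_j|$ in absolute value, since $v_i\perp w_i$. Using $2R_i^2R_j^2\le R_i^4+R_j^4$, we obtain, up to a negligible term,

$$\mathbb E\,\zeta_i^2\zeta_j^2\le C\nu_i\nu_j\big(1+\Lambda^4(v_i\cdot w_j)^2+\Lambda^4(v_j\cdot w_i)^2\big).$$

For any unit vector $v$,

$$\sum_j\nu_j(v\cdot w_j)^2\le\big\|(\sqrt{\nu_i\nu_j}\,w_i\cdot w_j)_{i,j}\big\|_{\rm op}\le\tau+\Lambda^{-4}\delta.$$

Summing proves (13), as $\Lambda^4\tau\le\delta$ for large $\Lambda$.

**Sums.** Let $Y_0=\mathcal Dr(0)$, $Y_1=\mathcal Dr(\tau)$ and $H=\sum_{j\text{ heavy}}\mathbf 1_{E_j}$. Expand each product, discard unrepeated light indices by (S), and apply (13). For $a=0,1$,

$$\mathbb EY_a^4\le C\delta,\qquad\mathbb E[HY_a^2]\le C\delta^2,\qquad\mathbb E[H(H-1)]\le C\delta^2.\tag{14}$$

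For light $j$, (12) gives $\mathbb E(\mathcal Df_j(0)-\mathcal Df_j(\tau))^2\ge c\nu_j$. The corresponding quantity for $p_j$ is at most $C\tau\nu_j$. By (S), up to a negligible term,

$$\mathbb E(Y_0-Y_1)^2\ge c\sum_{j\text{ light}}\nu_j.\tag{15}$$

### A.4 The function is large with constant probability

Let $Z_a=\mathcal D(F_H+r)(a\tau)$ for $a=0,1$. We show that, for a sufficiently small absolute $\delta$,

$$\mathbb E|\arctan Z_0-\arctan Z_1|\ge c\delta.\tag{16}$$

*Case 1: $\sum_{j\text{ light}}\nu_j\ge\delta/2$.* By (14) and (15),

$$\mathbb E\big[(Y_0-Y_1)^2;\ H=0,\ |Y_0|\le L,\ |Y_1|\le L\big]\ge c\delta-C\delta^2-C\delta/L^2.$$

This is at least $c\delta/2$ for small $\delta$ and a large absolute $L$. On this event $Z_a=Y_a$, and

$$|\arctan Y_0-\arctan Y_1|\ge\frac{(Y_0-Y_1)^2}{2L(1+L^2)}.$$

This proves (16).

*Case 2: $\sum_{j\text{ heavy}}\nu_j\ge\delta/2$.* For heavy $j$, the events

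$$A_j\cap\{H=1\}\cap\{|Y_0|,|Y_1|\le c_1/3\}$$

are disjoint. Their total probability is at least

$$c\delta-\mathbb E[H(H-1)]-C\,\mathbb E[H(Y_0^2+Y_1^2)]\ge c\delta-C\delta^2.$$

On each of them, (12) gives $|Z_0|\ge2c_1/3$ and $|Z_1|\le c_1/3$. This also proves (16).

Now fix $\delta$. The process $\mathcal D\bar p(t)$ is a stationary trigonometric polynomial of degree at most $n$. Its arctangent has total variation at most $2\pi n$, so (8) gives

$$\mathbb E|\arctan\mathcal D\bar p(0)-\arctan\mathcal D\bar p(\tau)|\le n\tau\le2\Lambda^{-9}.$$

We also have $Z_a=\mathcal DF(a\tau)-\mathcal Dp(a\tau)$, and $\|p-\bar p\|_2$ is negligible. Comparing with (16) yields $\mathbb E\min(\pi,|\mathcal DF(0)|)\ge c$.

Finally, $|\mathcal DF(0)|\le3\sum_{i=0}^3|F(x_{i\tau})|$, and each $x_{i\tau}$ is standard Gaussian. So there is an absolute $c_2\in(0,1)$ such that

$$B=\{|F|\ge c_2\}\qquad\text{satisfies}\qquad\mathbb P(x\in B)\ge c_2.$$

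### A.5 The sign is stable on this set

Let $t\le\tau^5$ and $L=\tau^{-2}$, and write $[u]_L$ for $u$ clipped to $[-L,L]$. Split $F=F_1+F_2$, where

$$F_1=\ell_0+F_H+\bar p,\qquad F_2=r+p-\bar p.$$

The expected number of heavy crossings per period is at most $C/\tau$, because $\sum_{j\text{ heavy}}\pi_j\le\delta$. Between crossings, $F_1(x_u)$ is a trigonometric polynomial of degree at most $n$. So (8) gives

$$\mathbb E\big|[F_1(x_t)]_L-[F_1(x)]_L\big|\le CLnt/\tau\le C\tau.\tag{17}$$

For the rough part, note that $\sum_{j\text{ light}}s_j^2\varphi(b_j)\le1/\tau$. By (9), (11) and (S), we have $\|F_2\|_2^2\le C\Lambda^2\tau^{-3}$. Hence

$$\mathbb P(|F_2(x)|>L-1)\le C\Lambda^2\tau.\tag{18}$$

On $[0,t]$, the function $u\mapsto r_j(x_u)$ has at most two jumps. They occur only on $E_j(t)$ and have size at most $s_jR_j$. Elsewhere its derivative is at most $C\omega\tau^{-1}s_jR_j(\Lambda+\|G_j\|)^2W(g_u-b_j)$ in absolute value. By (11),

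$$\mathbb E\big(r_j(x_t)-r_j(x)\big)^2\le C\big(t+t^2\omega^2\Lambda^4\tau^{-2}\big)s_j^2\varphi(b_j)\le Ct\,s_j^2\varphi(b_j).$$

Summing with (S) gives

$$\mathbb E|F_2(x_t)-F_2(x)|\le C\tau^2.\tag{19}$$

Whenever $|F_2|\le L-1$, we have $[F]_1=\big[[F_1]_L+F_2\big]_1$. Combining (17)–(19),

$$\mathbb E\big|[F(x_t)]_1-[F(x)]_1\big|\le C\Lambda^2\tau=C\Lambda^{-20}.$$

If $x\in B$ and the two signs differ, the quantity inside this expectation is at least $c_2$. That event therefore has probability at most $C\Lambda^{-20}$. After adding the negligible error from A.1, this is below $\Lambda^{-2}$ for large $\Lambda$. ∎
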